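# On the Memory Needed for Subspace Approximation and Subset Selection in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subset selection for $\ell_p$ subspace approximation in a single pass. Given a stream of $n$ points in $d$ dimensions with integer coordinates, we must keep a subset whose span contains a $k$-dimensional subspace with cost at most $1+\epsilon$ times the optimum. For every fixed $p\ge1$, we give a randomized polynomial-time one-pass algorithm that keeps, up to logarithmic factors,

$$M=\frac k\epsilon\cdot\min\{k,1/\epsilon\}^{\max\{0,\;p/2-2\}}$$

points. The best previous bound for $p\neq2$ was $\tilde O(k^{\max\{1,p/2\}}/\epsilon^2)$. We prove a matching lower bound: for $p>1$, small $\epsilon$ and $d\ge C_pM$, every randomized one-pass algorithm needs $\Omega(dM)$ bits. Two passes need only $\tilde O(k/\epsilon)$ stored points, given unrestricted running time and $\mathrm{poly}(k/\epsilon)$ additional memory up to logarithmic factors. Thus, in high dimension, a second pass saves a polynomial factor exactly when $p>4$.

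If $p>1$ and either $p\le4$ or $k\ge1/\epsilon$, then $\tilde\Theta(dM)$ bits is also the one-pass space complexity of $\ell_p$ subspace approximation itself, again for small $\epsilon$, large $d$ and unrestricted running time.

## 1 Introduction

Fitting a low-dimensional subspace to a large set of points is a basic task in data analysis and numerical linear algebra. Given $\mathcal X=\{x_i\}_{i=1}^n\subseteq\mathbb R^d$, an integer $k\geq 1$ and a real $p\ge1$, the $\ell_p$ subspace approximation problem asks for a linear subspace $W$ of dimension at most $k$ that minimizes

$$\mathrm{err}_p(\mathcal X,W):=\sum_{i=1}^n d(x_i,W)^p.$$

We write $\mathrm{OPT}$ for the minimum. In *subset selection*, the answer has to be expressed through a few of the data points. We call $S\subseteq\mathcal X$ *$\epsilon$-good* if $\mathrm{span}(S)$ contains a subspace of dimension at most $k$ with error at most $(1+\epsilon)\mathrm{OPT}$.

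The classical way to find a small good subset is adaptive sampling [10, 11], which reads the data many times. Deshpande and Pratap [8] asked how far the number of passes can be reduced, and proposed a two-pass algorithm for $p=2$ based on MCMC sampling. They later gave a one-pass algorithm with additive error for all $p$ [9]. One pass with multiplicative error is now known to be possible through strong coresets [17, 21, 23]. However, a strong coreset preserves the cost of every subspace, and for $p>2$ it needs about $k^{p/2}$ points.

This leaves open what it really costs to give up the additional passes. We determine this cost up to logarithmic factors.

### 1.1 Our results

Throughout, $p$ is fixed, the coordinates are integers of absolute value at most $\Delta$, and

$$\mu:=\min\{k,1/\epsilon\}^{\max\{0,\,p/2-2\}},\qquad M:=\mu k/\epsilon,\qquad L:=\lceil\log_2(2nd\Delta/\epsilon)\rceil.$$

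The notation $\tilde O$ hides powers of $L$. Our algorithms succeed with probability at least $0.9$.

- **One pass.** For every $p\ge1$, a polynomial-time algorithm selects an $\epsilon$-good subset of $O(ML^4)$ points in one pass (Theorem 7). For $d\ge M$, its total memory is $\tilde O(dM)$ bits. The number of points is $\tilde O(k/\epsilon)$ for $p\le4$, and is nearly linear in $k$ for every $p$.
- **A matching lower bound.** For $p>1$, small $\epsilon$ and $d\ge C_pM$, every one-pass subset selection algorithm needs $\Omega(dM)$ bits (Theorem 9). For $p=1$, the number of selected points is nearly optimal by a known bound [22].
- **Computing the subspace.** If, in addition, $p\le4$ or $k\ge1/\epsilon$, the lower bound holds for algorithms that only output a $(1+\epsilon)$-approximate subspace and may store anything. It is matched up to logarithmic factors once $d\geq\mathrm{poly}(kL/\epsilon)$, with unrestricted running time (Theorem 11).
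- **Two passes.** For every $p\geq1$, two passes select an $\epsilon$-good subset using $\tilde O(dk/\epsilon)+\mathrm{poly}(kL/\epsilon)$ bits, with unrestricted running time (Theorem 11).

For example, when $p=6$ and $k\ge1/\epsilon$, one pass must store about $k/\epsilon^2$ points, while two passes store about $k/\epsilon$.

The threshold $p=4$ has a short explanation. A point at distance $s$ from the optimal subspace contributes $s^p$ to the cost, and it has weight $s^{p-2}$ in the optimality conditions. The variance of a sample therefore involves $s^{2p-4}$. A one-pass algorithm must decide whether to keep the point before $s$ is determined, and later points can make $s$ much larger than it first appears. The cost pays for this increase in variance exactly when $2p-4\le p$.

## 2 Previous work

### 2.1 Subset selection

For $p=2$, squared-length sampling gives additive error [13], adaptive sampling gives multiplicative error [11], and the optimal subset size is $\Theta(k/\epsilon)$ [11, 15]. For general $p$, Deshpande and Varadarajan [10] sample $\tilde O(k^2(k/\epsilon)^{p+1})$ points in multiple passes. Shyamalkumar and Varadarajan [18] show that good subsets of size $O((k^2/\epsilon)\log(k/\epsilon))$ exist. Woodruff and Yasuda [22] obtain $\tilde O(k/\epsilon)$ for $1<p<2$. They prove that $\Omega(k/\epsilon)$ points are necessary for every $p$, and conjecture that this is tight. Our two-pass algorithm needs this conjecture up to a factor $L$, which we prove in Corollary 10.

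### 2.2 Streaming algorithms and coresets

For $p=2$, one pass with $\tilde O(k/\epsilon)$ vectors is enough, both for computing the subspace [14] and for subset selection [3, 6]. Woodruff and Yasuda [21, 23] give one-pass algorithms with multiplicative error for all $p$. The smallest published strong coresets for $p\ne2$ have $\tilde O(k^{\max\{1,p/2\}}/\epsilon^2)$ points, due to Lin, Mirrokni and Woodruff [17]. Combined with merge-and-reduce, they give the best previous one-pass bound that we know of. Our bound is smaller by a factor of at least $1/\epsilon$ for $p\ne2$, and at least $k/\epsilon$ for $p\ge4$, ignoring logarithms. Esfandiari et al. [12] store nearly $k$ points, with an approximation factor polynomial in $k$.

Our algorithm borrows several tools. Online sampling by residual distance is due to Bhaskara et al. [2] for $p=2$. Online ridge leverage scores and their determinant analysis are from [7], and leverage scores of tensor powers are used in [4]. Sampling by scores of a random sketch appears in [21], and first-order optimality is used to analyze sampling in [22].

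### 2.3 Lower bounds

Woodruff [20] proves an $\Omega(dk/\epsilon)$-bit lower bound for $p=2$, and the first of our two hard instances adapts his. Isolating one of many nearly orthogonal vectors is a familiar device in lower bounds for extent problems, subspace sketches and strong coresets [1, 12, 16]. The $k^{p/2}$ bound obtained in that way concerns summaries that answer all queries. Theorem 7 shows that it does not hold for subset selection.

## 3 Background

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $p$. We assume $\epsilon\le1/2$.

**Model.** The points arrive in an arbitrary order that is fixed in advance. The algorithm knows bounds on $n$ and $\Delta$. Its memory is the number of bits that it keeps between consecutive points. At the end of the stream, it produces its output from this memory, including the coordinates of all selected points. Running time counts real arithmetic operations.

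**Range of the optimum.** Let $R=\max_i\|x_i\|\le\sqrt d\,\Delta$. Our algorithms always keep the first $2k$ linearly independent points. If there are fewer, these points span $\mathcal X$ and hence form a good subset.

Otherwise their Gram determinant is a positive integer. Their singular values then satisfy $\sigma_1^k\sigma_{k+1}^k\ge1$, so $\sigma_{k+1}\ge(\sqrt{2k}R)^{-1}$. It follows that every $k$-dimensional subspace is at distance at least $(2kR)^{-1}$ from one of them, and

$$(2kR)^{-p}\le\mathrm{OPT}\le nR^p.$$

Thus one of $O(L)$ known powers of two, denoted $\Gamma$, satisfies

$$0<\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT},\qquad \log\frac{2n^2R^p}{\epsilon\Gamma}\lesssim L.\tag{1}$$

Lemmas 1–3, Proposition 4 and Lemmas 5–6 use only (1), and hold for real inputs.

**Optimality conditions.** Fix an optimal subspace $V$ of dimension $k$. Write $x_i=a_i+b_i$ with $a_i\in V$ and $b_i\perp V$. We use $P_U$ for the orthogonal projection onto a subspace $U$.

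**Lemma 1.**

(a) *The vectors $a_i$ span $V$.*

(b) *There are $g_i\in V^\perp$ with $\sum_ig_ia_i^T=0$, where $g_i=\|b_i\|^{p-2}b_i$ if $b_i\ne0$. If $b_i=0$, then $g_i=0$ for $p>1$ and $\|g_i\|\le1$ for $p=1$.*

(c) *If $p>2$, then for all unit vectors $v\in V$ and $u\perp V$,*

$$\sum_i\|b_i\|^{p-2}\langle x_i,u\rangle^2\le(p-1)\sum_i\|b_i\|^{p-2}\langle x_i,v\rangle^2.$$

*Proof.* (a) A direction of $V$ orthogonal to all $a_i$ could be replaced by a nonzero $b_i$, which would lower the error.

(b) The graph of a linear map $B:V\to V^\perp$ has error at most $\sum_i\|b_i-Ba_i\|^p$, with equality at $B=0$. So $B=0$ minimizes this convex function, and zero is a subgradient there.

(c) Replace the direction $v$ of $V$ by $v\cos\theta+u\sin\theta$. Put $\alpha_i=\langle x_i,v\rangle$ and $\beta_i=\langle x_i,u\rangle$. The squared distance of $x_i$ becomes

$$\|b_i\|^2-2\alpha_i\beta_i\theta+(\alpha_i^2-\beta_i^2)\theta^2+O(\theta^3).$$

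A point with $b_i=0$ contributes $O(|\theta|^p)=o(\theta^2)$ to the error. For any other point, the coefficient of $\theta^2$ in its error is

$$\tfrac p2\|b_i\|^{p-2}\Big(\alpha_i^2-\beta_i^2+(p-2)\frac{\alpha_i^2\beta_i^2}{\|b_i\|^2}\Big)\le\tfrac p2\|b_i\|^{p-2}\big((p-1)\alpha_i^2-\beta_i^2\big).$$

These coefficients have a nonnegative sum because $V$ is optimal. ∎

## 4 Subset selection in one pass by online adaptive sampling

Algorithm 1 builds three sets at the same time. The sets $A_0$ and $A_1$ come from online adaptive sampling at a coarse and a fine scale. The set $A_2$ protects against later points changing the optimal subspace. It is sampled using the following scores.

Let $p>2$, let $t_i$ be as in step 2 of the algorithm, and let $0\le j\le p/2-1$ be an integer. For a $(2k+1)\times d$ standard Gaussian matrix $G$, put

$$\psi_i=t_i^{\,p/2-1-j}(Gx_i)^{\otimes(j+1)},\qquad \mathrm{score}_i=\psi_i^T\Big(\Gamma I+\sum_{l\le i}\psi_l\psi_l^T\Big)^{-1}\psi_i,$$

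with the convention $0^0=1$. Let $u_i^{(j)}$ be the sum of $\mathrm{score}_i$ over $\Theta(L)$ independent choices of $G$, and set

$$u_i=\begin{cases}0&\text{if }p\le2,\\ u_i^{(0)}+k^{-j}u_i^{(j)},\quad j=\lfloor p/2\rfloor-1&\text{if }p>4\text{ and }k<1/\epsilon,\\ u_i^{(0)}&\text{otherwise.}\end{cases}$$

> **Algorithm 1: One-pass subset selection for $\ell_p$ subspace approximation**
>
> **Input:** the stream $\mathcal X$, the parameters $k,\epsilon$, and a guess $\Gamma$.
>
> **Output:** $S=A_0\cup A_1\cup A_2$.
>
> Let $\theta_0^p=\Gamma/(kL)$ and $\theta_1^p=\epsilon\Gamma/(kL)$. Start with $A_0,A_1,A_2$ empty. For $i=1,\dots,n$, using independent coins:
>
> 1. Let $r_i=\min\{\theta_0,d(x_i,\mathrm{span}(A_0))\}$. Add $x_i$ to $A_0$ with probability $(r_i/\theta_0)^p$.
> 2. Let $t_i=\min\{\theta_1,d(x_i,\mathrm{span}(A_1))\}$. Add $x_i$ to $A_1$ with probability $(t_i/\theta_1)^p$.
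> 3. Add $x_i$ to $A_2$ with probability $\pi_i=\min\Big\{1,\ \dfrac{k\,r_i^p}{\epsilon\Gamma}+\dfrac{\mu L}{\epsilon}u_i\Big\}$.

From now on, $A_0,A_1,A_2$ denote the final sets. A point whose distance reaches the threshold is always selected. Hence

$$d(x_i,\mathrm{span}(A_0))\le r_i,\qquad d(x_i,\mathrm{span}(A_1))\le t_i.$$

### 4.1 Expected error of online adaptive sampling

Let $\rho=(\epsilon\Gamma/n)^{1/p}$. Lemma 2 says that few points can be much farther from their predecessors than from $V$.

**Lemma 2.** *Let $y_1,\dots,y_m\in\mathcal X$ satisfy*

$$h_l:=d(y_l,\mathrm{span}(y_1,\dots,y_{l-1}))\ge2\max\{d(y_l,V),\rho\}\quad\text{for all }l.$$

*Then $m\lesssim kL$.*

*Proof.* Assume $m\ge k$, so that in particular $R\ge\rho$. The exterior product of the vectors $y_l/h_l$ has norm $1$. Split each factor into a part in $V$, of norm at most $R/\rho$, and a part in $V^\perp$, of norm at most $1/2$. In the expansion, terms with more than $k$ factors from $V$ vanish. Therefore

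$$1\le\sum_{s\le k}\binom ms(R/\rho)^s2^{s-m}\le\Big(\frac{2emR}{k\rho}\Big)^k2^{-m}.$$

This gives $m/k\lesssim\log(2R/\rho)\lesssim L$. ∎

For the analysis, define

$$s_i=\max\{\|b_i\|,t_i/2,\rho\},\qquad J=\{i:s_i>\|b_i\|\}.$$

**Lemma 3.** *With probability at least $0.99$,*

$$|A_0|\lesssim kL,\quad|A_1|\lesssim kL/\epsilon,\quad\sum_ir_i^p\lesssim\Gamma,\quad\sum_is_i^p\lesssim\Gamma,\quad\sum_{i\in J}s_i^p\lesssim\epsilon\Gamma.\tag2$$

*Proof.* Call $i$ *exceptional* if $t_i>2\max\{\|b_i\|,\rho\}$. This is determined before the coin for $x_i$ is tossed. The exceptional points of $A_1$ satisfy the hypothesis of Lemma 2, so

$$\mathbb E\sum_{i\text{ exceptional}}t_i^p=\theta_1^p\,\mathbb E\,\#\{\text{exceptional points of }A_1\}\lesssim kL\theta_1^p=\epsilon\Gamma.$$

The other indices contribute at most $2^p(\mathrm{OPT}+n\rho^p)\lesssim\Gamma$ to $\sum_it_i^p$. Thus $\mathbb E\sum_it_i^p\lesssim\Gamma$ and $\mathbb E|A_1|\lesssim\Gamma/\theta_1^p=kL/\epsilon$. The same argument gives $\mathbb E\sum_ir_i^p\lesssim\Gamma$ and $\mathbb E|A_0|\lesssim kL$.

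Every $i\in J$ either has $s_i=\rho$, or is exceptional with $s_i=t_i/2$. Markov's inequality now gives (2). ∎

We condition on an outcome of steps 1 and 2 that satisfies (2). Let $z_i$ be the component of $x_i$ orthogonal to $\mathrm{span}(A_0\cup A_1)$, so that $\|z_i\|\le\min\{r_i,t_i\}$. Define

$$\omega_i=s_i^{p-2},\qquad H=\sum_i\omega_ia_ia_i^T,\qquad\tau_i=\omega_i\,a_i^TH^{-1}a_i.$$

By Lemma 1(a), $H$ is positive definite on $V$. We take all inverses on $V$, so $\sum_i\tau_i=k$. The next proposition reduces the error of the sample to a variance bound.

**Proposition 4.** *Let $A_2$ contain each $x_i$ independently with probability $\pi_i$, where the $\pi_i$ are arbitrary. Suppose that some set $E\subseteq[n]$ satisfies*

$$\sum_{i\in E}\omega_i\|z_i\|^2+\sum_{i\notin E,\ z_i\ne0,\ \pi_i<1}\frac{\omega_i\|z_i\|^2\tau_i}{\pi_i}\lesssim\epsilon\Gamma,\tag3$$

*with $\pi_i>0$ in the second sum. Let $W$ be the orthogonal projection of $V$ onto $\mathrm{span}(A_0\cup A_1\cup A_2)$. Then $\mathbb E\,\mathrm{err}_p(\mathcal X,W)-\mathrm{OPT}\lesssim\epsilon\Gamma$.*

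*Proof.* Let $Q$ project onto the orthogonal complement of $\mathrm{span}(A_0\cup A_1\cup A_2)$, and let $q_i=Qa_i$. Then $d(x_i,W)\le\|b_i+q_i\|$. Since $Qx_i=Qz_i$, we have $q_i=Qz_i-Qb_i$, and so $\|q_i\|\le t_i+\|b_i\|\le3s_i$.

We claim that

$$\|b_i+q_i\|^p\le\|b_i\|^p+p\langle g_i,q_i\rangle+C\big(\omega_i\|q_i\|^2+\mathbf 1_{i\in J}\,s_i^p\big).$$

If $i\notin J$ and $\|q_i\|\le s_i/2$, this is Taylor's theorem. In all other cases the last term is at least $Cs_i^p/4$, while the other terms are $O(s_i^p)$ in absolute value. This proves the claim.

By Lemma 1(b), $\sum_i\langle g_i,Qa_i\rangle=0$. Summing the claim over $i$ and using (2), we get

$$\mathrm{err}_p(\mathcal X,W)-\mathrm{OPT}\lesssim\|QH^{1/2}\|_F^2+\epsilon\Gamma.$$

Put $\phi_i=\sqrt{\omega_i}H^{-1/2}a_i$. Then $\|\phi_i\|^2=\tau_i$ and $\sum_i\phi_i\phi_i^T=P_V$. Consequently,

$$\Big\|\sum_iy_i\phi_i^T\Big\|_F^2\le\sum_i\|y_i\|^2\quad\text{for any vectors }y_i.\tag4$$

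As $H^{1/2}=\sum_i\sqrt{\omega_i}\,a_i\phi_i^T$, we can write

$$QH^{1/2}=Q\sum_{i\notin E}\sqrt{\omega_i}z_i\phi_i^T+Q\sum_{i\in E}\sqrt{\omega_i}z_i\phi_i^T-Q\sum_i\sqrt{\omega_i}b_i\phi_i^T.$$

We bound the squared Frobenius norms of these three terms.

For the first term, drop the indices with $z_i=0$, and let $\xi_i$ indicate that $x_i$ was added to $A_2$. If $\xi_i=1$ then $Qz_i=0$, so we always have $Qz_i=(1-\xi_i/\pi_i)Qz_i$. Make this substitution and then drop the contraction $Q$. What remains is a sum of independent centered matrices, whose expected squared norm is at most the second sum in (3).

The second term is bounded by the first sum in (3), using (4).

For the third term, note that $\omega_ib_i=g_i$ for $i\notin J$. Lemma 1(b) gives

$$\sum_i\sqrt{\omega_i}b_i\phi_i^T=\sum_{i\in J}\omega_i^{-1/2}(\omega_ib_i-g_i)\phi_i^T.$$

Since $\|\omega_ib_i-g_i\|\le2s_i^{p-1}$, inequality (4) bounds its squared norm by $4\sum_{i\in J}s_i^p\lesssim\epsilon\Gamma$. ∎

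### 4.2 Bounding leverage without knowing the optimal subspace

In this subsection $p>2$. The quantities $\tau_i$ depend on $V$, which the algorithm does not know. Lemma 5 shows that the scores dominate the regularized quantities

$$\ell_i:=a_i^T\big(H+(\Gamma/k)I\big)^{-1}a_i,$$

even after multiplication by an even power of the unknown distance $\|b_i\|$.

**Lemma 5.** *Let $0\le j\le p/2-1$ be an integer. With probability at least $0.99$,*

$$\sum_iu_i^{(j)}\lesssim k^{j+1}L^2\qquad\text{and}\qquad u_i^{(j)}\gtrsim t_i^{\,p-2-2j}\|b_i\|^{2j}\ell_i\quad\text{for all }i.$$

*Proof.* Consider one matrix $G$, and let $\Sigma_i=\Gamma I+\sum_{l\le i}\psi_l\psi_l^T$. Then

$$\mathrm{score}_i=1-\frac{\det\Sigma_{i-1}}{\det\Sigma_i}\le\log\frac{\det\Sigma_i}{\det\Sigma_{i-1}}.$$

So the scores sum to at most $(2k+1)^{j+1}\log(1+\sum_i\|\psi_i\|^2/\Gamma)$. We have $t_i\le R$ and hence $\mathbb E\|\psi_i\|^2\lesssim k^{j+1}R^p$. By Jensen's inequality and (1), the expected sum is $O(k^{j+1}L)$. Summing over the choices of $G$ and applying Markov's inequality proves the first claim.

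For the second claim, fix $i$. Choose a unit vector $v\in V$ with $\ell_i=\langle a_i,v\rangle^2/(v^THv+\Gamma/k)$. For every nonzero $y$, the Cauchy–Schwarz inequality gives

$$\mathrm{score}_i\ge\frac{\langle\psi_i,y\rangle^2}{\Gamma\|y\|^2+\sum_{l\le n}\langle\psi_l,y\rangle^2}.\tag5$$

Let $G_1$ and $G_2$ be the restrictions of $G$ to $V$ and $V^\perp$. They are independent. As functions of $G_1$, choose a unit vector $u'$ orthogonal to its range, and $v'=G_1(G_1^TG_1)^{-1}v$. The mean of the inverse Wishart distribution gives $\mathbb E\|v'\|^2=1/k$.

Since $u'\perp v'$, the vectors $\xi=G_2^Tu'$ and $\zeta=G_2^Tv'$ are, given $G_1$, independent centered Gaussians in $V^\perp$. Their covariances are $I$ and $\|v'\|^2I$. Taking $y=u'^{\otimes j}\otimes v'$, we get

$$\langle\psi_l,y\rangle=t_l^{\,p/2-1-j}\langle b_l,\xi\rangle^j\big(\langle a_l,v\rangle+\langle b_l,\zeta\rangle\big).$$

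We have $t_l\le2s_l$ and $\|b_l\|\le s_l$. So, by (2), the denominator of (5) has expectation at most a constant times

$$\frac\Gamma k+\sum_l\Big(\omega_l\langle a_l,v\rangle^2+\frac{s_l^p}k\Big)\lesssim v^THv+\frac\Gamma k.$$

With probability at least $1/4$, both $|\langle b_i,\xi\rangle|\ge\|b_i\|/2$ and $\langle a_i,v\rangle\langle b_i,\zeta\rangle\ge0$ hold. The numerator of (5) is then at least $4^{-j}t_i^{\,p-2-2j}\|b_i\|^{2j}\langle a_i,v\rangle^2$. With probability at least $7/8$, the denominator is at most eight times its mean.

Hence each $G$ gives the claimed lower bound with probability at least $1/8$. Independence of the $\Theta(L)$ choices and a union bound over $i$ finish the proof. ∎

Next we remove the regularization. Define

$$K=\{i:\|b_i\|>2r_i\},\qquad\Phi=\sum_{i\in K}\|b_i\|^p\le\Gamma.$$

The points in $K$ are much farther from $V$ than from $\mathrm{span}(A_0)$. Lemma 6 shows that they can carry much of the cost only if $H$ is large in every direction.

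**Lemma 6.** *If $K\ne\emptyset$, then $a_i^TH^{-1}a_i\lesssim(L\Gamma/\Phi)\,\ell_i$ for all $i$.*

*Proof.* Let $F$ be the orthogonal complement of $V$ in $V+\mathrm{span}(A_0)$. Then $\dim F\lesssim kL$. For $i\in K$, we have $\|b_i\|^2\le\|P_Fx_i\|^2+r_i^2$, so $\|b_i\|^2\le\frac43\|P_Fx_i\|^2$.

Apply Lemma 1(c) to each vector $u$ of an orthonormal basis of $F$. For every unit vector $v\in V$, this gives

$$\Phi\le\frac43\sum_i\|b_i\|^{p-2}\|P_Fx_i\|^2\lesssim kL\,v^THv.$$

Therefore $H+(\Gamma/k)I\preceq C(L\Gamma/\Phi)H$ on $V$. ∎

### 4.3 Near-optimal subset selection in one pass

**Theorem 7.** *Fix $p\ge1$. There is a polynomial-time one-pass algorithm that selects $O(ML^4)$ points of an integer input, which form an $\epsilon$-good subset with probability at least $0.9$. Each point is selected or discarded on arrival. The memory is $O(dML^5)$ bits, plus $O(k^pL^3)$ bits in the case $p>4$, $k<1/\epsilon$. In particular, it is $O(dML^5)$ bits whenever $d\ge M$.*

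*Proof.* First suppose that $\Gamma$ satisfies (1). Condition on the conclusions of Lemma 3 and, if $p>2$, of Lemma 5. Then $\sum_iu_i\lesssim kL^2$, so $\sum_i\pi_i\lesssim ML^3$. We verify (3) for

$$E=J\cup\{i:\|b_i\|>t_i/\sqrt\epsilon\}.$$

For $i\in J$ we have $\omega_i\|z_i\|^2\le4s_i^p$. For $i\in E\setminus J$ we have $\omega_i\|z_i\|^2\le\epsilon\|b_i\|^p$. So the first sum in (3) is $O(\epsilon\Gamma)$.

For an index $i$ in the second sum, $s_i=\|b_i\|$ and

$$\beta_i:=\|b_i\|/t_i\in[1/2,\epsilon^{-1/2}].$$

Also $r_i\ge\|z_i\|>0$, so $\pi_i>0$. There are two cases.

*Case 1: $p\le2$ or $\|b_i\|\le2r_i$.* Here $\omega_i\|z_i\|^2\lesssim r_i^p$. For $p>2$ this is immediate, and for $p\le2$ it follows from $\|b_i\|\ge\|z_i\|/2$. Since $\pi_i\ge kr_i^p/(\epsilon\Gamma)$, these indices contribute $O(\epsilon\Gamma/k)\sum_i\tau_i=O(\epsilon\Gamma)$.

*Case 2: $p>2$ and $i\in K$.* We claim that

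$$\beta_i^{p-4}\,t_i^{p-2}\ell_i\lesssim\mu u_i.\tag6$$

If $p\le4$ or $k\ge1/\epsilon$, the range of $\beta_i$ gives $\beta_i^{p-4}\lesssim\mu$. Then (6) follows from Lemma 5 with $j=0$.

Otherwise $\mu=k^{p/2-2}$, and $j=\lfloor p/2\rfloor-1$ satisfies $0<p/2-2\le j$. Thus

$$\beta_i^{p-4}=\mu\,(\beta_i^2/k)^{p/2-2}\le\mu\big(1+k^{-j}\beta_i^{2j}\big).$$

Now (6) follows from Lemma 5 for $0$ and $j$.

By Lemma 6, inequality (6) and $\pi_i\ge\mu Lu_i/\epsilon$,

$$\frac{\omega_i\|z_i\|^2\tau_i}{\pi_i}\le\frac{\|b_i\|^{2p-4}t_i^2\,a_i^TH^{-1}a_i}{\pi_i}\lesssim\frac{L\Gamma}\Phi\,\|b_i\|^p\,\frac{\beta_i^{p-4}t_i^{p-2}\ell_i}{\pi_i}\lesssim\epsilon\Gamma\,\frac{\|b_i\|^p}\Phi.$$

The sum over $i\in K$ is $O(\epsilon\Gamma)$, which proves (3).

The excess error in Proposition 4 is nonnegative, so Markov's inequality applies to it and to $|A_2|$. With probability at least $0.95$ overall, $S$ is $O(\epsilon)$-good and has $O(ML^3)$ points. We rescale $\epsilon$ by a constant.

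To handle the unknown $\Gamma$, run Algorithm 1 for all $O(L)$ guesses in parallel. Stop any copy that exceeds the $O(ML^3)$ bound. Output all selected points, together with the first $2k$ linearly independent points. A superset of a good subset is good.

It remains to count bits. Besides the points, each copy stores $O(L)$ matrices $G$ and the corresponding matrices $\Sigma_i$. Round each $G$ and each $\psi_i$ to $O(L)$ bits per entry. With probability at least $0.99$, the resulting vectors satisfy $\|\hat\psi_i-\psi_i\|^2\le\Gamma/n$ for all $i$.

On this event, $\hat\Sigma_i\preceq3\Sigma_i$, so $\mathrm{score}_i\le6(\widehat{\mathrm{score}}_i+1/n)$. The determinant bound applies to the $\hat\psi_i$ as well. Thus Lemma 5 remains valid if we use $\widehat{\mathrm{score}}_i+1/n$ as the score.

The matrices $G$ take $O(dkL^3)$ bits in total, and the matrices $\hat\Sigma_i$ take $O(k^{2j+2}L^3)$ bits. For $j=0$, both are within $O(dML^5)$. Positive $j$ occurs only when $p>4$ and $k<1/\epsilon$, and then $k^{2j+2}\le k^p\le M^2$. ∎

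## 5 A matching lower bound for one pass

We use one-way communication. Alice holds the first part of the stream, which contains $N$ independent blocks of random vectors. Bob appends points that make one block matter. Lemma 8 shows that Alice must then describe a constant fraction of all the blocks.

**Lemma 8.** *Let $0<\alpha\le1$ and $D\ge32/\alpha$. Alice holds $Z_1,\dots,Z_N$, each consisting of $h'$ vectors, all independent and uniform in $\{\pm D^{-1/2}\}^D$. She sends $s$ bits to Bob, using shared randomness. For each $i$, Bob produces a subspace $U_i\subseteq\mathbb R^D$ of dimension at most $\alpha D/4$. Suppose that for uniform $I\in[N]$, with probability at least $1/2$,*

$$\sum_{z\in Z_I}\|P_{U_I}z\|^2\ge\alpha h'.\tag7$$

*Then $s\ge\alpha Nh'D/32$.*

*Proof.* Let $P$ be a fixed projection of rank $r$, let $\sigma$ be a uniform sign vector, and let $g$ be a standard Gaussian vector. Then

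$$\mathbb E\,e^{\|P\sigma\|^2/4}=\mathbb E\,e^{\langle Pg,\sigma\rangle/\sqrt2}\le\mathbb E\,e^{\|Pg\|^2/4}=2^{r/2}.$$

By Markov's inequality, a subspace of dimension at most $\alpha D/4$ chosen independently of $Z_i$ satisfies (7) with probability at most $e^{-\alpha h'D/8}$.

Let $p_i$ be the probability of (7) given $I=i$. Condition on the shared randomness and measure information in nats. By data processing for relative entropy, the mutual information between $Z_i$ and the message is at least $p_i\alpha h'D/8-\ln2$. The blocks are independent, so these informations sum to at most $s\ln2$. Since the average of the $p_i$ is at least $1/2$, the bound follows. ∎

**Theorem 9.** *Fix $p>1$. There are constants $\epsilon_0,c,C>0$ such that the following holds for all $k\ge1$, $\epsilon\le\epsilon_0$ and $d\ge CM$, on inputs with $n=O(M)$ and $\Delta=d^{O(1)}$.*

(a) *Every one-pass algorithm that outputs an $\epsilon$-good subset with probability at least $2/3$ uses $\Omega(dM)$ bits.*

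(b) *If $p\le4$ or $k\ge1/\epsilon$, the same bound holds for algorithms that output at most $cd$ arbitrary vectors whose span contains a subspace of dimension at most $k$ with error at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Let $D\in(d/8,d/2]$ be a power of $4$, and reserve a block $\mathbb R^D$ of coordinates for Alice's $O(M)$ random unit vectors $z$. Fix a small constant $\eta\le1/10$. If $C$ is large enough, then with probability at least $0.99$, the matrix with these vectors as columns has all singular values in $[1-\eta,1+\eta]$ [19, Theorem 4.6.1]. We work on this event.

Alice runs the algorithm on her points and sends its memory to Bob. Bob continues with points that depend only on $I$. He takes $U$ to be the projection onto $\mathbb R^D$ of the span of the output, or $\{0\}$ if this projection has dimension above $\alpha D/4$. The latter does not happen on a successful run, in either (a) or (b), if $C$ is large and $c$ is small.

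Let $W$ be a subspace of dimension at most $k$ in the span of the output, with error at most $(1+\epsilon)\mathrm{OPT}$. We show that its existence implies (7), for a constant $\alpha=\alpha(p)>0$. We use two instances.

**First instance: $\Omega(dk/\epsilon)$ bits for every $p>1$.** Let $\Lambda$ be a large integer constant. Define $\theta\in(0,1)$ by $(\Lambda\theta)^p=\theta/2$, and let $N=\lfloor\theta/(2^{p/2+2}\epsilon)\rfloor$.

Alice's points are $e_{ij}+z_{ij}$ for $i\in[N]$ and $j\in[k]$, where the $e_{ij}$ are distinct coordinate vectors outside $\mathbb R^D$. Bob's points are $\Lambda e_{Ij}$ for $j\in[k]$. Multiplication by $\sqrt D$ makes all coordinates integers.

Put $B_0=k+(N-1)k2^{p/2}$, so that $\epsilon B_0\le k\theta/4$. The subspace spanned by the vectors $e_{Ij}+\theta z_{Ij}$ has error at most

$$B_0-k\theta+k(\Lambda\theta)^p=B_0-k\theta/2.$$

Hence $W$ has error at most $B_0-k\theta/4$.

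For a lower bound on its error, let $\lambda_j=d(e_{Ij},W)$ and $\eta_j=\|P_Uz_{Ij}\|\ge\|P_Wz_{Ij}\|$.

- Bob's points contribute $\sum_j\Lambda^p\lambda_j^p$.
- The point $e_{Ij}+z_{Ij}$ has squared distance at least $2-(1+\eta_j)^2\ge1-3\eta_j$ from $W$. It contributes at least $1-O(\eta_j)$.
- The remaining points are orthogonal to all $e_{Ij}$, and their matrix has operator norm $O(1)$. Their squared projections onto $W$ therefore sum to $O(\dim W-\sum_j(1-\lambda_j^2))=O(\sum_j\lambda_j^2)$. They contribute at least $(N-1)k2^{p/2}-O(\sum_j\lambda_j^2)$.

So, for a constant $C'$ independent of $\Lambda$,

$$\sum_j\big(C'\eta_j+C'\lambda_j^2-\Lambda^p\lambda_j^p\big)\ge k\theta/4.$$

For large $\Lambda$, we have $C'\lambda^2-\Lambda^p\lambda^p\le\theta/8$ for all $\lambda\in[0,1]$. Indeed, the left side is nonpositive if $p\le2$. If $p>2$, it is at most $O(\Lambda^{-2p/(p-2)})$, whereas $\theta=\Theta(\Lambda^{-p/(p-1)})$.

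Thus $\sum_j\eta_j\ge k\theta/(8C')$. By the Cauchy–Schwarz inequality, (7) holds with $h'=k$. Lemma 8 gives $\Omega(dk/\epsilon)$ bits. This proves the theorem when $p\le4$, and also when $m:=\min\{k,1/\epsilon\}$ is bounded by a constant.

**Second instance: $p>4$ and $m$ sufficiently large.** Let $q$ be the largest power of $4$ with $q^2\le k/2$. For a large constant $C_1$, let $\delta$ be a power of $2$ between $C_1/\sqrt m$ and $2C_1/\sqrt m$. Put

$$h=k-q^2+1,\qquad N=\lfloor\delta^{2-p}\rfloor,\qquad T=\Big\lfloor\frac1{\epsilon m}\Big\rfloor,\qquad\sigma=\frac\delta{\sqrt T}.$$

Then $NhT=\Theta(M)$ and $\sigma^2\ge C_1^2\epsilon$. We fix $C_1$ first and then take $m$ large, so $\delta$ is as small as we wish. The constants in the estimates below do not depend on $C_1$.

Take $N$ distinct polynomials of degree at most $\lceil p\rceil$ over $\mathbb F_q$. There are enough of them because $q>\sqrt{m/32}$. Let $w_1,\dots,w_N\in\mathbb R^{q^2}$ be the normalized indicator vectors of their graphs. Distinct $w_i$ have inner product between $0$ and $\lceil p\rceil/q\le\delta$.

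We use disjoint coordinate blocks $\mathbb R^{q^2}$, $\mathbb R^h$ and $\mathbb R^D$, and write $e_j$ for the basis of $\mathbb R^h$. Let $\Lambda=d^{O(1)}$ be a sufficiently large integer. Alice's points are

$$\pm w_i+\Lambda e_j+\delta z_{ijl}\qquad(i\in[N],\ j\in[h],\ l\in[T]).$$

Bob's points are $\Lambda(f-\langle f,w_I\rangle w_I)$, where $f$ runs over the standard basis of $\mathbb R^{q^2}$. Multiplication by $q\sqrt D/\delta$ makes all coordinates integers.

Let $V_1=(\mathbb R^{q^2}\cap w_I^\perp)\oplus\mathbb R^h$, which has dimension $k$. Put $\gamma_i=\langle w_i,w_I\rangle$. For $y\in V_1^\perp$, define

$$F_j(y)=\frac1{2T}\sum_{i,l,\pm}\|{\pm\gamma_iw_I}+\delta z_{ijl}-y\|^p.$$

*Step 1: reduction to the functions $F_j$.* For any $y_1,\dots,y_h\in V_1^\perp$, consider the subspace spanned by Bob's points and the vectors $\Lambda e_j+y_j$. It has dimension $k$, and shows that

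$$\mathrm{OPT}\le2T\sum_jF_j(y_j).\tag8$$

Since $F_j(0)\lesssim1+N\delta^p\lesssim1$, every input point is within $d^{O(1)}$ of $W$. Here and in the rest of this step, the exponents do not depend on $\Lambda$.

It follows that every unit vector of $V_1$ is within $d^{O(1)}/\Lambda$ of $W$. As $\dim W\le k$, the subspace $W$ is the graph of a linear map $B:V_1\to V_1^\perp$ with $\|B\|\le d^{O(1)}/\Lambda$. For $a\in V_1$ and $b\perp V_1$,

$$d(a+b,W)=d(b-Ba,W)\ge(1-\|B\|)\|b-Ba\|.$$

Set $y_j=\Lambda Be_j$. Each of Alice's points $x$ then satisfies

$$\|{\pm\gamma_iw_I}+\delta z_{ijl}-y_j\|\le d(x,W)+d^{O(1)}/\Lambda.$$

For large enough $\Lambda$, this gives

$$2T\sum_jF_j(y_j)\le(1+\epsilon)\mathrm{OPT}+\epsilon.\tag9$$

Moreover, $\Lambda e_j+y_j\in W$, so the $\mathbb R^D$-component of $y_j$ lies in $U$.

*Step 2: estimates for $F_j$.* The gradient of $F_j$ at zero lies in $\mathbb R^D$ and equals

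$$\nabla_j=-\frac{p\delta}T\sum_{i,l}(\gamma_i^2+\delta^2)^{p/2-1}z_{ijl}.$$

Let $\hat z_j=T^{-1/2}\sum_lz_{Ijl}$. By the singular value bound, the terms with $i\ne I$ have a sum of norm $O(\sigma\sqrt N\delta^{p-2})=O(\sigma\delta)$. Hence

$$\big\|\nabla_j+p(1+\delta^2)^{p/2-1}\sigma\hat z_j\big\|\lesssim\sigma\delta,\qquad\|\nabla_j\|=\Theta(\sigma).\tag{10}$$

On the ball $\|y\|\le\delta$, the Hessian of $F_j$ has norm $O(1+N\delta^{p-2})=O(1)$. Evaluating at a small constant multiple of $-\nabla_j$ shows that

$$\min_yF_j(y)\le F_j(0)-c_1\sigma^2\tag{11}$$

for a constant $c_1=c_1(p)>0$.

By Jensen's inequality, the terms of $F_j(y)$ with $i=I$ contribute at least

$$\big(1+\delta^2-2\sigma\langle\hat z_j,y\rangle+\|y\|^2\big)^{p/2}.$$

Bound the convex function $s\mapsto s^{p/2}$ below by its tangent at $1+\delta^2$. Bound the terms with $i\ne I$ below by their tangent planes at $y=0$. For all $y$, this gives

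$$F_j(y)\ge F_j(0)+\langle\nabla_j,y\rangle+\|y\|^2.\tag{12}$$

*Step 3: the output reveals block $I$.* By (8), (9) and (11),

$$\sum_j\big(F_j(y_j)-F_j(0)\big)\le-c_1\sigma^2h+O(\epsilon h)\le-c_1\sigma^2h/2,$$

where we used $\sigma^2\ge C_1^2\epsilon$ with $C_1$ large. On the other hand, $\langle\nabla_j,y_j\rangle=\langle P_U\nabla_j,y_j\rangle$. So (12) gives $F_j(y_j)-F_j(0)\ge-\|P_U\nabla_j\|^2/4$. Together with (10), these inequalities show that for small $\delta$,

$$\sum_j\|P_U\hat z_j\|^2\ge2\alpha h\tag{13}$$

with a constant $\alpha=\alpha(p)>0$.

If $k\ge1/\epsilon$, then $T=1$ and (13) implies (7), for any kind of output.

If $k<1/\epsilon$, we are in part (a), so $U$ is spanned by some of the vectors $z_{ijl}$. Suppose that they include $n_j$ of the vectors $z_{Ij1},\dots,z_{IjT}$. The singular value bound gives $\|\hat z_j\|^2\le(1+\eta)^2$ and $d(\hat z_j,U)^2\ge(1-\eta)^2(1-n_j/T)$. Therefore

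$$\|P_U\hat z_j\|^2\le n_j/T+4\eta.$$

With $\eta\le\alpha/4$, inequality (13) gives $\sum_jn_j\ge\alpha hT$, which implies (7).

In both cases, Lemma 8 with $h'=hT$ gives $\Omega(NhTD)=\Omega(dM)$ bits. ∎

## 6 Computing the subspace, and subset selection in two passes

If the distances $\|b_i\|$ are known, the factor $\mu$ is not needed.

**Corollary 10.** *Fix $p\geq1$. Every set of $n$ real points with $\mathrm{OPT}>0$ has an $\epsilon$-good subset of size $O\big(\frac k\epsilon\log\frac{2n^2R^p}{\epsilon\,\mathrm{OPT}}\big)$.*

*Proof.* Take $\Gamma=\mathrm{OPT}$ and let $L$ be the logarithm in the statement, rounded up. Apply Proposition 4 with $E=J$ and $\pi_i=\min\{1,k\|b_i\|^p/(\epsilon\Gamma)\}$. For $i\notin J$ we have $\omega_i\|z_i\|^2\le4\|b_i\|^p$, so (3) holds. Also $\sum_i\pi_i\le k/\epsilon$. Apply Markov's inequality and rescale $\epsilon$. ∎

We combine our results with two known facts. Each holds with probability at least $0.99$.

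- **Fact A** [5]. For any $m$, there is a scaled random sign matrix $\Pi$, with $\mathrm{poly}(mL/\epsilon)$ rows and a description of $\mathrm{poly}(mL/\epsilon)$ bits, such that $\|\Pi y\|=(1\pm\epsilon)\|y\|$ for every $y$ in the span of any $m+1$ input points. This is the subspace embedding with limited independence, with a union bound over the subsets.
- **Fact B** [21, 23]. Given a stream $\mathcal X'$ of points in $\mathbb R^{d'}$ with $O(L)$-bit coordinates, one pass and $\mathrm{poly}(kd'L/\epsilon)$ bits suffice to find a rescaled subset $Y$ such that $\mathrm{err}_p(Y,W)=(1\pm\epsilon)\mathrm{err}_p(\mathcal X',W)$ for all $W$ of dimension at most $k$.

**Theorem 11.** *Fix $p\ge1$. For integer inputs and unrestricted running time, each of the following can be done with probability at least $0.9$.*

(a) *In one pass and $O(dML^5)+\mathrm{poly}(kL/\epsilon)$ bits, compute a subspace of dimension at most $k$ with error at most $(1+\epsilon)\mathrm{OPT}$.*

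(b) *In two passes and $O(dkL^2/\epsilon)+\mathrm{poly}(kL/\epsilon)$ bits, select an $\epsilon$-good subset of $O(kL/\epsilon)$ points.*

*Proof.* As in Section 3, we may assume that $\mathcal X$ has rank at least $2k$. Let $m\ge2k$ be the size bound of Theorem 7 in (a), and a large multiple of $kL/\epsilon$ in (b). In the first pass, apply Fact B to $\Pi\mathcal X$, and record the stream position of each point of $Y$. For every $W$ of dimension at most $k$ inside the span of $m$ input points, Facts A and B give

$$\mathrm{err}_p(Y,\Pi W)=(1\pm O(\epsilon))\,\mathrm{err}_p(\mathcal X,W).\tag{14}$$

For (a), run the algorithm of Theorem 7 in parallel to get $S$. Its proof gives success probability at least $0.94$. Return a subspace $W\subseteq\mathrm{span}(S)$ of dimension at most $k$ that minimizes $\mathrm{err}_p(Y,\Pi W)$.

For (b), apply Corollary 10 to $\mathcal X$ and use (14). This shows that the optimum of $Y$ is at most $(1+O(\epsilon))\mathrm{OPT}$.

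The optimum of $Y$ is also at least $2^{-O(L)}$, because $\Pi$ nearly preserves the singular values of the first $2k$ independent points. Every point of $Y$ has norm at most $2^{O(L)}$, by Fact B with $W=\{0\}$. So Corollary 10 shows that $Y$ has an $\epsilon$-good subset of at most $m$ points.

Find one by exhaustive search, and fetch the corresponding input points in the second pass. The map $\Pi$ is injective on their span, so by (14) they are $O(\epsilon)$-good for $\mathcal X$. In both parts, we rescale $\epsilon$ by a constant. ∎

## 7 Conclusion

For fixed $p>1$, small $\epsilon$ and $d\ge C_pM$, one-pass subset selection for $\ell_p$ subspace approximation takes $\tilde\Theta(dM)$ bits. When $p\le4$, a single pass stores only as many points as a good subset may need, up to logarithmic factors. When $p>4$ and the dimension is large, it stores $\min\{k,1/\epsilon\}^{p/2-2}$ times as many as two passes do, again up to logarithmic factors.

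Our bounds leave two questions open. For $p>4$ and $k<1/\epsilon$, Theorem 9 is tight only for subset selection, and an algorithm that outputs just the subspace might use less memory. We also have not determined which of the logarithmic factors are necessary.
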